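# TraceDebias: How Much Uniform Data a Locally Informative Log Needs in Low-Rank Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as AutoDebias correct a large biased log with a small set of uniformly sampled ratings. We study how small that set can be when the preference matrix is bounded and has rank $k\ge2$, and the log is *locally informative*. This means that each user has rated at least a $\rho$ fraction of the items, that these items distinguish her from other users up to a factor $\kappa$, and that the same holds for items. Exposure is otherwise arbitrary. It may depend on the preferences, have zero propensities, and split the platform into disconnected parts.

Fix a sufficiently large $\kappa$ and a sufficiently small mean squared error, and let $\rho\le1/2$. We show that $O(k^2\log^2k/\rho)+k^{O(k)}$ uniform ratings suffice, up to an additive term for errors in the logged labels, and that $\Omega(k^2/\rho)+2^{\Omega(k)}$ are necessary. Neither bound involves the number of users or items.

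Our main result is a polynomial-time algorithm, TraceDebias. If the noise in the uniform ratings has constant variance, it needs $O(\rho^{-1}\log^3(2/\rho))$ of them at any fixed rank, which is optimal up to the logarithmic factor. Without uniform data the same task is intractable unless NP = RP, even when the rank is four and the log determines the matrix.

## 1 Introduction

A recommender system learns from interactions that users and earlier recommenders have selected. Much of the user-item space is never exposed, so a model that fits the log can be badly wrong elsewhere. Three kinds of remedy have been studied:

1. Propensity weighting and imputation [2, 3, 4].
2. Matrix completion under deterministic or semi-random sampling [6–10].
3. Supervision by a small amount of *uniform data*, collected with a random logging policy [1, 5].

AutoDebias, by Chen et al. [1], is the most ambitious of the third kind. It seeks one procedure that corrects unknown biases, including in the region where the log has no support. Uniform data is costly, so the plan depends on very little of it being enough. Existing theory leaves two gaps.

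- **Sample size.** The bound in [1] contains a term of order $\sqrt{\log|\Phi|/|D_U|}$, where $D_U$ is the uniform data and the family $\Phi$ must contain a nearly correct debiasing configuration. The proposed family has parameters for every user and item, while the Yahoo!R3 experiment uses 2,700 uniform ratings for 15,400 users. Semi-random matrix completion [9, 10] also asks for at least as many random entries as there are users.
- **Computation.** The alternating updates of [1] have no global guarantee. Fitting a low-rank matrix to an arbitrary log is NP-hard [17, 18].

We address both gaps for bounded rank-$k$ preferences under squared loss. Our assumption on exposure concerns one user or item at a time. Its history must have density at least $\rho$ and must tell it apart from the others up to a factor $\kappa$ (Definition 1). We assume nothing about how the histories fit together. Errors in the logged labels, and users or items that violate the assumption, add explicit terms to the error.

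The amount of uniform data needed turns out to be governed by $1/\rho$. Suppose there are $n$ users and $d$ items, and the log $D_T$ has roughly regular degrees, so that $|D_T|\approx\rho nd$. The leading term of our bounds then reads
$$|D_T|\cdot|D_U|\approx k^2nd .$$
For example, take fixed rank, $n=d$, and $\sqrt n$ logged ratings per user and item. About $\sqrt n$ uniform ratings are then enough, although almost no user or item appears in them.

Our contributions, for fixed $\kappa$ and accuracy, are as follows.

- A polynomial-time algorithm that uses $k^{O(1)}\rho^{-1}\log^3(2/\rho)+k^{O(k^2)}$ uniform ratings when their noise has constant variance (Theorem 1).
- A family $\Phi$ for which the bi-level objective of [1] succeeds with $O(k^2\log^2k/\rho)+k^{O(k)}$ uniform ratings under any bounded noise, with no bound on running time (Theorem 2).
- Lower bounds showing that the term $k^2/\rho$ and a term exponential in $k$ are both needed when $\kappa\ge32$, $\rho\le1/2$ and the error is small. Density alone is not enough (Theorem 3).
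- A proof that, unless NP = RP, uniform data is needed for efficient computation even when the log determines the preferences (Theorem 4).

The paper is theoretical, and its constants are far from practical.

## 2 Preliminary

### 2.1 Task Formulation

| Notation | Meaning |
|---|---|
| $M$, $M_u$ | mean rating matrix in $[-1,1]^{n\times d}$, of rank at most $k$, and its row $u$ |
| $\Omega$, $\Omega_u$ | logged pairs, and the items logged for user $u$ |
| $Y_{ui}$ | logged label in $[-1,1]$ |
| $\Vert z\Vert^2$ | *mean* of the squared entries of a vector or matrix |
| $\Vert z\Vert_u^2$ | mean of $z_i^2$ over $i\in\Omega_u$ |
| $\Vert A\Vert_F$ | ordinary Frobenius norm |
| $\Pi_V$ | orthogonal projection onto a subspace $V$ |

The log $D_T=(\Omega,Y)$ is an arbitrary fixed partial matrix. If it was generated at random, we condition on it.

The uniform data $D_U$ consists of $m$ independent triples $(u,i,r)$, drawn independently of the log. The pair $(u,i)$ is uniform on $[n]\times[d]$, and the rating $r\in[-1,1]$ has conditional mean $M_{ui}$. An instance is *noiseless* if every label in both datasets equals the corresponding entry of $M$.

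The true risk of a predictor $f$ is $L(f)=\mathbb E(f_{ui}-r)^2$. Hence $L(f)-L(M)=\|f-M\|^2$, and our task is to make this quantity small.

### 2.2 Biases in the Log

**Selection and exposure bias** determine $\Omega$. We allow $\Omega$ to depend on $M$ in any way that respects the following condition.

**Definition 1.** Let $\rho\in(0,1]$ and $\kappa\ge1$. A user $u$ is *active* if $|\Omega_u|\ge\rho d$. She is *informative* if she is active and
$$\|M_u-M_v\|^2\le\kappa\,\|M_u-M_v\|_u^2\qquad\text{for every user }v. \tag{1}$$
Active and informative items are defined by transposing. The log is *$(\rho,\kappa,\beta)$-informative* if at most a $\beta$ fraction of the users, and at most a $\beta$ fraction of the items, are not informative.

The right side of (1) uses the true preferences of $v$, which need not be logged. So (1) does not require $u$ and $v$ to share any rated item.

For an example, let $M_{ui}=\langle x_u,y_i\rangle$, where the $y_i$ are i.i.d. with $\mathbb Ey_iy_i^\top=I$ and squared length at most $\mu k$. Let $\Omega$ be any pattern chosen independently of the $y_i$. By the matrix Chernoff bound [20], an active user violates (1) with $\kappa=3$ with probability at most $2k\,e^{-\rho d/(10\mu k)}$.

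**Noise, conformity and position bias** make $Y$ differ from $M$. For an active user $u$, restrict all rows of $M$ to $\Omega_u$. They span a space of dimension at most $k$. Let $e_u$ be the $\|\cdot\|_u$-norm of the orthogonal projection of $(Y_{ui}-M_{ui})_{i\in\Omega_u}$ onto this space. Put $e_u=0$ for inactive users, define $e'_i$ for items in the same way, and set
$$\Delta=\frac1n\sum_ue_u^2+\frac1d\sum_i(e'_i)^2 .$$

A noiseless log has $\Delta=0$. If, given $\Omega$, the label errors are independent and centered with variance at most $\sigma_T^2$, then
$$\mathbb E\Delta\le\frac{\sigma_T^2\,k(n+d)}{\rho nd}.$$
This is the familiar error rate for $\rho nd$ *uniformly* sampled entries [21].

Our learners know $k$, $\rho$, $\kappa$ and an accuracy $\varepsilon\in(0,1]$. Their goal is
$$\mathbb E\|\hat M-M\|^2\le\varepsilon+4\kappa\Delta+8\beta. \tag{2}$$
Throughout, $q=2k\kappa/\varepsilon$, and $C$ is a sufficiently large absolute constant.

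## 3 A Partition Framework for Debiasing

### 3.1 From the Log to the True Risk

We identify a partition of the users with the orthogonal projection $P$ that averages a vector within each cell. We write $Q$ for the analogous projection for items. The matrix $PMQ$ consists of block means, and
$$\|M-PMQ\|^2=\|M-PM\|^2+\|P(M-MQ)\|^2\le\|M-PM\|^2+\|M-MQ\|^2. \tag{3}$$
When there are few cells, the block means are easy to estimate from uniform data. The problem is to find the partitions.

For an active user $u$ and any user $v$, define
$$b(u,v)=\frac1{|\Omega_u|}\sum_{i\in\Omega_u}\big(M_{vi}^2-2Y_{ui}M_{vi}\big),\qquad g(u,v)=b(u,v)-b(u,u).$$
Both are zero for inactive $u$. For active $u$,
$$g(u,v)=\|Y_u-M_v\|_u^2-\|Y_u-M_u\|_u^2 .$$
This is the extra training loss incurred when $v$ stands in for $u$.

**Lemma 1.** *Attach a distribution on users to each cell of a partition $P$. Let $v(u)$ be drawn from the distribution attached to the cell of $u$. If the log is $(\rho,\kappa,\beta)$-informative, then*
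$$\|M-PM\|^2\le\frac{2\kappa}n\sum_u\mathbb E\,g(u,v(u))+\frac{4\kappa}n\sum_ue_u^2+4\beta .$$

*Proof.* Let $u$ be active and put $z=M_v-M_u$. The restriction of $z$ to $\Omega_u$ lies in the space used to define $e_u$. Therefore
$$g(u,v)=\|z\|_u^2-2\langle Y_u-M_u,z\rangle_u\ge\|z\|_u^2-2e_u\|z\|_u\ge\tfrac12\|z\|_u^2-2e_u^2 .$$
So $\kappa(2g(u,v)+4e_u^2)$ is nonnegative for every user. By (1), it is at least $\|M_u-M_v\|^2$ for informative users. For the remaining users we use $\|M_u-M_v\|^2\le4$.

Finally, the mean of a cell minimizes the average squared distance to the rows in that cell. Hence $\|M-PM\|^2\le\frac1n\sum_u\mathbb E\|M_u-M_{v(u)}\|^2$. ∎

### 3.2 Link to Related Work

**AutoDebias.** In the framework of [1], give the logged examples weight zero, give every pair imputation weight $1/(nd)$, and use $\hat M$ as the pseudo-labels. The training objective becomes $\|f-\hat M\|^2$. When $f$ and $\hat M$ take values in $[-1,1]$, this differs from $L(f)-L(M)$ by at most $4\|\hat M-M\|$. Thus (2) controls the *risk discrepancy* of [1] for all such predictors at once, up to a constant that does not depend on $f$.

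**Neighborhood methods.** Up to a term depending only on $u$, the quantity $b(u,v)$ is the mean squared difference of user-based collaborative filtering [22]. Those methods estimate it on co-rated items, which need not exist here.

**Deterministic completion.** Liu et al. [8] measure the smallest share of a row-space vector's energy that falls on $\Omega_u$. Condition (1) holds if this share is at least $|\Omega_u|/(\kappa d)$. Their nuclear-norm guarantee, which uses no uniform data, needs a share above $3/4$.

## 4 TraceDebias Algorithm

In this section $\operatorname{Var}(r\mid u,i)=\sigma^2$ is the same for all pairs. The learner need not know $\sigma$.

Define an $n\times n$ matrix $B$ by $B_{uv}=(b(u,v)+\sigma^2)/n$ for active $u$, and $B_{uv}=0$ otherwise. If $v(u)$ is uniform on the cell of $u$, then
$$\frac1n\sum_u\mathbb E\,g(u,v(u))=\operatorname{tr}(BP)-\operatorname{tr}B=-\operatorname{tr}\big(B(I-P)\big). \tag{4}$$
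By Lemma 1, we want a partition that leaves little of the trace of $B$ outside its range.

A batch $(v_l,i_l,r_l)_{l\le s}$ of uniform ratings gives the estimate
$$\hat B_{uv}=\frac{d}{s|\Omega_u|}\sum_{l:\ v_l=v,\ i_l\in\Omega_u}\big(r_l^2-2Y_{ui_l}r_l\big) \tag{5}$$
for active $u$, and zero otherwise. To *draw* $\hat B$ means to form it from a fresh batch.

The matrix $\hat B$ has at most $s$ nonzero columns, so it is in general far from $B$ in operator norm. It is, however, accurate on any one fixed vector. This is enough to locate the trace.

Let $R=(k+1)(k+2)/2$. The parameters $s,T,\theta,m_0$ are fixed in the proof of Theorem 1.

**Trace-preserving halving.** The procedure $\mathrm{Halve}(V)$ takes a subspace $V\subseteq\mathbb R^n$. While $p=\dim V>4R$, it does the following.

- Draw $\hat B$ and set $p'=\min\{\lceil p/2\rceil,s\}$.
- Replace $V$ by the span of the $p'$ leading left singular vectors of $\Pi_V\hat B\Pi_V$, viewed as an operator on $V$.

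It then returns $V$.

**Learning the partition.** Start from $U_0=\{0\}$. For $t=1,\dots,T$, perform three steps.

- **Compress.** Draw $\hat B$. Take the right singular vectors $w_j$ of $\hat B\Pi_{U_{t-1}}$ for its $R$ largest nonzero singular values, or for all of them if there are fewer. Scale them so that $\|w_j\|=1$.
- **Group.** Call $u$ an *outlier* if $|w_j(u)|>1/\theta$ for some $j$. Give each outlier its own cell. Group the other users into *regular* cells by the value of $(\lfloor w_j(u)/\theta\rfloor)_j$. This defines $P_t$.
- **Search.** Compute $V_t=\mathrm{Halve}(\operatorname{range}(I-P_t))$ and put $U_t=U_{t-1}+V_t$.

Return $P=P_t$ for a uniformly random $t\in[T]$.

**Imputation.** Obtain $Q$ in the same way from the transposed problem. Take $m_0$ further uniform ratings. On each product of two regular cells, let $\hat M$ be the mean of the ratings that fall there, or zero if none do. Set $\hat M=0$ on the rows and columns of outliers.

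## 5 Theoretical Analysis

We answer four questions.

1. How much uniform data does TraceDebias need?
2. How much does the bi-level objective of [1] need if computation is free?
3. Can any method use less?
4. Is uniform data needed when the log already determines $M$?

### Addressing question (1)

As usual, we treat the singular value decomposition as an exact polynomial-time primitive.

**Theorem 1 (Efficient debiasing).** *Let $M\in[-1,1]^{n\times d}$ have rank at most $k$, let the log be $(\rho,\kappa,\beta)$-informative, and let the uniform ratings have constant conditional variance. Then TraceDebias achieves (2) with*
$$m\le q^{C}\,\frac{\log^3(2/\rho)}{\rho}+q^{Ck^2}$$
*uniform ratings, in time polynomial in $n$, $d$ and $m$.*

The proof uses three lemmas. Put $\eta=3/\sqrt{\rho s}$ and $\ell=1+\lceil\log_2s\rceil$. Orthonormality always refers to the inner product of $\|\cdot\|$.

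**Lemma 2.** *We have $\operatorname{rank}B\le R$, $\|B\|_F\le3$ and $\operatorname{rank}\hat B\le s$. For every fixed $h\in\mathbb R^n$ and every fixed subspace $V$,*
$$\mathbb E\|(\hat B-B)h\|^2\le\eta^2\|h\|^2,\qquad \mathbb E\|(\hat B-B)\Pi_V\|_F^2\le\eta^2\dim V .$$

*Proof.* Write $M_{vi}=\langle x_v,y_i\rangle$ with factors in $\mathbb R^k$. Each row of $B$ is a polynomial of degree at most two in $x_v$. These polynomials form a space of dimension $R$.

For active $u$, the number $nB_{uv}$ is the average of $\mathbb E[r^2-2Y_{ui}r\mid v,i]$ over $i\in\Omega_u$. It follows that $|B_{uv}|\le3/n$ and $\mathbb E\hat B=B$. The bound on the rank of $\hat B$ is clear from (5).

For active $u$, the entry $(\hat Bh)_u$ is an average of $s$ independent terms. Each has second moment at most
$$\frac{d^2}{|\Omega_u|^2}\cdot\frac{|\Omega_u|}d\cdot9\|h\|^2\le\frac{9\|h\|^2}\rho,$$
because $v_l$ and $i_l$ are independent and uniform. Averaging the variances over $u$ gives the first inequality. Summing it over an orthonormal basis of $V$ gives the second. ∎

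The next lemma is the key step. Its error does not depend on the starting dimension.

**Lemma 3 (Halving preserves the trace).** *For a fixed subspace $V$, the procedure $\mathrm{Halve}(V)$ uses at most $\ell$ batches. Its output $V^*\subseteq V$ has dimension at most $4R$ and satisfies*
$$\mathbb E\,\big|\operatorname{tr}(B\Pi_V)-\operatorname{tr}(B\Pi_{V^*})\big|\le3R\eta\ell .$$

*Proof.* After one round the dimension is at most $s$. After $j$ further rounds it is at most $\lceil s/2^j\rceil$. So there are at most $\ell$ rounds.

Consider a round that replaces $V$, of dimension $p>4R$, by $V'$, and condition on the past. On $V$ define
$$A=\Pi_VB\Pi_V,\qquad N=\Pi_V(\hat B-B)\Pi_V,\qquad\Gamma=\Pi_V-\Pi_{V'} .$$
By the choice of $V'$, the operator norm of $\Gamma(A+N)$ is the singular value $\sigma_{p'+1}(A+N)$.

We first bound this singular value. If $p'=s$, it is zero, since $\operatorname{rank}\hat B\le s$. Otherwise $p'+1-R\ge p/4$. Since $\operatorname{rank}A\le R$, Weyl's inequality gives
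$$\sigma_{p'+1}(A+N)\le\sigma_{p'+1-R}(N)\le\frac{2\|N\|_F}{\sqrt p}.$$
In both cases, Lemma 2 yields $\mathbb E\,\sigma_{p'+1}(A+N)\le2\eta$.

Now let $h_1,\dots,h_{R'}$, with $R'\le R$, be an orthonormal basis of the orthogonal complement of $\ker A$ in $V$. These vectors do not depend on the fresh batch. The trace lost in this round is $\operatorname{tr}(\Gamma A)$, and
$$|\operatorname{tr}(\Gamma A)|=\Big|\sum_j\langle h_j,\Gamma Ah_j\rangle\Big|\le\sum_j\big(\|\Gamma(A+N)h_j\|+\|Nh_j\|\big).$$
The expectation of the right side is at most $R(2\eta+\eta)$. Summing over the rounds proves the claim. ∎

**Lemma 4.** *The returned partition has at most $K=(2\theta^{-2}+2)^R$ regular cells, and at most an $R\theta^2$ fraction of the users are outliers. Moreover,*
$$\mathbb E\,\big|\operatorname{tr}(B(I-P))\big|\le R\eta\,(3\ell+4\sqrt T)+3R\theta+3\sqrt{R/T}. \tag{6}$$

*Proof.* The cell count is immediate, and the outlier bound is Markov's inequality.

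Fix $t$. Write $U=U_{t-1}$, so that $\dim U\le4RT$, and let $W$ be the span of the $w_j$. The matrix $\hat B\Pi_U\Pi_W$ is a best approximation of $\hat B\Pi_U$ of rank at most $R$, and $B\Pi_U$ has rank at most $R$. Hence
$$\|B\Pi_U(I-\Pi_W)\|_F\le\|(B-\hat B)\Pi_U\|_F+\|\hat B\Pi_U(I-\Pi_W)\|_F\le2\|(B-\hat B)\Pi_U\|_F .$$
By Lemma 2, the expectation is at most $4\eta\sqrt{RT}$.

Each $w_j$ varies by at most $\theta$ on each cell of $P_t$. So $\|\Pi_W(I-P_t)\|_F\le\theta\sqrt R$. Together with $\|B\|_F\le3$, this gives
$$\mathbb E\|B\Pi_U(I-P_t)\|_F\le3\theta\sqrt R+4\eta\sqrt{RT}. \tag{7}$$

Let $J_t=\Pi_{U_t}-\Pi_{U_{t-1}}$. Since $V_t\subseteq U_t$,
$$\operatorname{tr}(B\Pi_{V_t})=\operatorname{tr}(B\Pi_U\Pi_{V_t})+\operatorname{tr}(BJ_t\Pi_{V_t}).$$
A matrix $X$ of rank at most $R$ satisfies $|\operatorname{tr}X|\le\sqrt R\,\|X\|_F$. Also $\Pi_{V_t}=(I-P_t)\Pi_{V_t}$. Therefore
$$|\operatorname{tr}(B\Pi_{V_t})|\le\sqrt R\,\|B\Pi_U(I-P_t)\|_F+\sqrt R\,\|BJ_t\|_F. \tag{8}$$

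The $J_t$ project onto mutually orthogonal subspaces, so $\sum_t\|BJ_t\|_F^2\le9$. By Cauchy–Schwarz, the average of $\|BJ_t\|_F$ over $t$ is at most $3/\sqrt T$.

By Lemma 3, applied conditionally on $P_t$, the traces $\operatorname{tr}(B(I-P_t))$ and $\operatorname{tr}(B\Pi_{V_t})$ differ by at most $3R\eta\ell$ in expected absolute value. Combining this with (7) and (8) and averaging over $t$ gives (6). ∎

*Proof of Theorem 1.* Set
$$\tau=\frac{\varepsilon}{8\kappa},\qquad\theta=\frac\tau{12R},\qquad T=\Big\lceil\frac{144R}{\tau^2}\Big\rceil,\qquad m_0=\Big\lceil\frac{8K^2}\varepsilon\Big\rceil .$$
Let $s$ be the least integer with $\rho s\ge36R^2(3\ell+4\sqrt T)^2/\tau^2$. Since $\ell$ is logarithmic in $s$, we have $s\le q^{O(1)}\rho^{-1}\log^2(2/\rho)$. The right side of (6) is then at most $\tau$.

Apply (4) and Lemma 1 to both users and items, and then use (3). This gives
$$\mathbb E\|M-PMQ\|^2\le\varepsilon/2+4\kappa\Delta+8\beta .$$

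The matrix $\hat M$ is constant on blocks, so
$$\|\hat M-M\|^2=\|\hat M-PMQ\|^2+\|PMQ-M\|^2 .$$
Outlier rows and columns contribute at most $2R\theta^2\le\varepsilon/4$ to the first term.

Consider a regular block that contains a fraction $\pi$ of all pairs. It receives $Z\sim\mathrm{Bin}(m_0,\pi)$ ratings. Given $Z$, its expected squared error is at most $2/(Z+1)$, also when $Z=0$. Since $\mathbb E[1/(Z+1)]\le1/(m_0\pi)$, the regular blocks together contribute at most $2K^2/m_0\le\varepsilon/4$. This proves (2).

The algorithm uses at most $2T(\ell+1)s+m_0$ ratings, and $m_0\le q^{O(k^2)}$. Each batch requires a constant number of standard operations on matrices of size at most $\max\{n,d\}$. ∎

Constant variance is used only to make $r^2$ an unbiased estimate of $M_{vi}^2$ plus a constant. If each sampled pair is rated twice independently, the product of the two ratings can replace $r^2$. Any bounded noise is then allowed.

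### Addressing question (2)

We use a standard consequence of Hoeffding's inequality. Suppose we minimize the empirical mean of $N$ independent samples over a finite class $\mathcal F$ of losses with values in $[0,4]$. The expected excess loss is then at most
$$8\sqrt{\frac{\log(2|\mathcal F|)}{2N}}. \tag{9}$$

**Theorem 2 (A small family of imputations).** *Let $M\in[-1,1]^{n\times d}$ have rank at most $k$, and let the log be $(\rho,\kappa,\beta)$-informative. From the log and independent randomness, one can construct a finite family $\Phi$ of imputed matrices whose empirical risk minimizer on $D_U$ achieves (2) whenever*
$$m\ge\frac{C\kappa^2}{\varepsilon^4}\cdot\frac{k^2\log^2q}{\rho}+q^{Ck}.$$
*No condition on the noise variance is needed.*

*Proof.* **Discretization.** Choose a basis of the row space, among the rows of $M$, that has maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Thus $M_{ui}=\langle x_u,y_i\rangle$ with $x_u,y_i\in[-1,1]^k$.

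Let $\gamma=\varepsilon/(130\kappa)$. Let $G\subset[-1,1]^k$ be the grid of spacing $1/\lceil2k/\gamma\rceil$, so that $|G|\le(7k/\gamma)^k$. Round the factors to $\tilde x_u,\tilde y_i\in G$. Write $[x,y]$ for the inner product clipped to $[-1,1]$. Then $|[\tilde x_u,\tilde y_i]-M_{ui}|\le\gamma$.

**The family.** Draw $a=\lceil\log(2|G|)/(\rho\gamma^2)\rceil$ items $j_1,\dots,j_a$ independently and uniformly. A *user rule* consists of a nonempty set $S\subseteq G$ and points $z_1,\dots,z_a\in G$. It labels user $u$ by
$$\arg\min_{x\in S}\ \sum_{l:\,j_l\in\Omega_u}\big(Y_{uj_l}-[x,z_l]\big)^2,$$
with ties broken in a fixed order. Item rules are defined symmetrically.

A member of $\Phi$ consists of a user rule, an item rule and a table. The table assigns a multiple of $\gamma$ in $[-1,1]$ to each pair of labels, and this number is the imputed value. Hence
$$\log|\Phi|\le2|G|+2a\log|G|+|G|^2\log(3/\gamma).$$

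**A good member.** Take $S=\{\tilde x_v:v\in[n]\}$ and $z_l=\tilde y_{j_l}$, and let $P$ group the users by label. For each $x\in S$, fix one user whose rounded factor is $x$. Let $v(u)$ be the user fixed for the label of $u$.

Let $u$ be active, and let $Z$ be the number of sampled items in $\Omega_u$. Given $Z$, these items are independent and uniform on $\Omega_u$. By (9), the expected excess loss of the chosen label over the label $\tilde x_u$ is at most $8\sqrt{\log(2|G|)/(Z+1)}$. This bound holds trivially when $Z=0$.

Rounding changes each of the two losses by at most $4\gamma$. Since $\mathbb E[1/(Z+1)]\le1/(\rho a)$,
$$\mathbb E\,g(u,v(u))\le8\gamma+8\sqrt{\frac{\log(2|G|)}{\rho a}}\le16\gamma .$$

Apply Lemma 1 on both sides and use (3). Rounding the block means to multiples of $\gamma$ adds at most $\gamma^2$ to the squared error. Therefore
$$\mathbb E\min_{f\in\Phi}\|f-M\|^2\le65\kappa\gamma+4\kappa\Delta+8\beta=\varepsilon/2+4\kappa\Delta+8\beta .$$

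**Selection.** The family does not depend on $D_U$. By (9), selection costs at most $\varepsilon/2$ once $m\ge128\log(2|\Phi|)/\varepsilon^2$. The stated bound on $m$ ensures this. ∎

Systematic label bias can be treated at the same outer level. For example, one can try a grid of values for the unknown strength of a conformity effect.

**Corollary 1.** *Let $\mathcal Y$ be a finite family of relabelings of the log, with values in $[-1,1]$, chosen independently of $D_U$. In the setting of Theorem 1 or Theorem 2, an additional $\lceil32\log(2|\mathcal Y|)/\varepsilon^2\rceil$ uniform ratings give expected error at most*
$$2\varepsilon+4\kappa\min_{Y'\in\mathcal Y}\Delta(Y')+8\beta .$$

*Proof.* Run the learner on each relabeling with the same uniform data. Select among the outputs on the additional ratings, and apply (9). ∎

### Addressing question (3)

**Theorem 3 (Lower bounds).** *Let $k\ge2$ and $\rho\le1/2$. The following hold for arbitrarily large $n=d$ and for every learner.*

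*(a) If $m\le\max\{k^2/(128\rho),\ e^{k/8}\}$, then some noiseless instance of rank at most $k$ with a $(\rho,32,0)$-informative log has $\mathbb E\|\hat M-M\|^2\ge1/64$.*

*(b) Condition (1) cannot be dropped. If $m\le n$, then some noiseless instance of rank at most two, with half of every row and column logged, has $\mathbb E\|\hat M-M\|^2\ge1/32$.*

*Proof.* In each construction $M$ is random, but the log does not depend on the random choices. It suffices to bound the average error.

**The term $k^2/\rho$.** Let $J=\lfloor1/\rho\rfloor$, let $t$ be the largest power of two with $t\le k/2$, and let $H$ be a $t\times t$ Hadamard matrix. Users and items have types in $[J]\times[t]$, with equal multiplicities. Draw independent uniform matrices $S_1,\dots,S_J\in\{0,1\}^{t\times t}$ and put
$$M_{(j,a),(j',c)}=\tfrac12\big(H_{ac}+S_j(a,c)-S_{j'}(a,c)\big).$$
The first two terms depend on the item only through $c$. The last depends on the user only through $a$. So the rank is at most $2t\le k$. Log all pairs with $j=j'$. Their labels are $H_{ac}/2$.

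To check (1), take $u=(j,a)$ and $v=(j'',a')$.

- If $a=a'$, the entry of $M_u-M_v$ at $(j',c)$ does not depend on $j'$. The two norms in (1) are equal.
- If $a\ne a'$, the rows differ by at least $1/2$ on half of $\Omega_u$. So $\|M_u-M_v\|_u^2\ge1/8$, while $\|M_u-M_v\|^2\le4$.

Items are symmetric. Thus the log is $(\rho,32,0)$-informative.

A uniform rating involves a given bit $S_j(a,c)$ with probability at most $2/(Jt^2)$. If $m\le k^2/(128\rho)\le Jt^2/4$, then with probability at least $1/2$ no rating involves it. In that event the bit is still uniform given the data and all other bits. Each entry $((j,a),(j',c))$ with $j'\ne j$ then has expected squared error at least $1/16$. At least half of all entries have $j'\ne j$, so the error is at least $1/64$.

**The exponential term.** By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^{k-1}$ with relative distance at least $1/4$ and size at least $e^{(k-1)/8}$.

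Divide half of the users equally among types $a\in\mathcal C$, and half of the items equally among types $c\in[k-1]$. Call the remaining users and items *plain*, written $*$. With independent uniform $f(a)\in\{\pm1/2\}$, put
$$M_{a,c}=a_c,\qquad M_{a,*}=f(a),\qquad M_{*,c}=0,\qquad M_{*,*}=1 .$$
There are at most $k$ distinct columns, so the rank is at most $k$. Log the pairs in which both members are typed or both are plain.

Two typed items differ only on typed users, so they satisfy (1). Any other two distinct rows, or distinct columns, have mean squared difference at least $1/4$ on the history of either one. So $\kappa=16$ suffices.

A uniform rating reveals $f(a)$ with probability $1/(4|\mathcal C|)$. If $m\le e^{k/8}\le2|\mathcal C|$, then $f(a)$ stays hidden with probability at least $1/2$. Its variance is $1/4$, and the values of $f$ fill a quarter of the matrix. The error is at least $1/32$.

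**Part (b).** Use the last construction with $k=2$. Give every typed user $u$ the value $a=1$ and her own independent $f(u)$. A rating reveals $f(u)$ with probability $1/(2n)$, and the same calculation applies. ∎

Hence, for fixed $k\ge2$, $\kappa\ge32$ and $\varepsilon<1/64$, the worst-case number of uniform ratings needed for (2) is $\Theta(1/\rho)$. TraceDebias is within a factor $O(\log^3(2/\rho))$ of this.

### Addressing question (4)

**Theorem 4 (Uniform data has computational value).** *There are absolute constants $\kappa_0,\varepsilon_0>0$ for which the following holds for every fixed $\delta>0$. Consider noiseless instances of rank four whose log is $((n+d)^{-\delta},\kappa_0,0)$-informative and agrees with no other matrix of rank at most four. Unless NP = RP, no randomized polynomial-time learner that reads only the log achieves $\mathbb E\|\hat M-M\|^2\le\varepsilon_0$ on all these instances.*

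By Theorem 1, adding $O((n+d)^\delta\log^3(n+d))$ uniform ratings makes these instances solvable in polynomial time.

*Proof.* **The source problem.** Valiant and Vazirani [19] showed that NP = RP if one can find, in randomized polynomial time, the satisfying assignment of every Boolean circuit that has exactly one.

Rewrite such a circuit using clauses of the form "exactly one of three literals is true". A gate $w=x\wedge y$ becomes $(\neg x,p,w)$, $(\neg y,p',w)$ and $(p,p',p'')$, with fresh variables $p,p',p''$. The output literal $o$ becomes $(\neg o,\neg o,p)$, with a fresh $p$. The solution remains unique. With truth values $z_w\in\{\pm1\}$, each clause reads $\pm z_{w_1}\pm z_{w_2}\pm z_{w_3}=-1$.

**The instance.** Every user and item will have a vector in $\{-1,0,1\}^4$, and $M=\langle x,y\rangle/4$. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis. For each variable $w$, create the users
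$$x_w=(z_w,z_w,z_w,1),\qquad x'_w=(0,z_w,0,1),$$
and the items
$$y_{w,j}=\mathbf e_j-z_w\mathbf e_4\quad(j=1,2,3),\qquad y'_w=(z_w,1,0,-z_w).$$
For each clause $c$, create the user $x_c=(z_{w_1},z_{w_2},z_{w_3},1)$.

Log the following *gadget pairs*:
$$\langle x_w,y_{w,j}\rangle=\langle x'_w,y_{w,2}\rangle=\langle x'_w,y'_w\rangle=\langle x_c,y_{w_j,j}\rangle=0,\qquad\langle x_w,y'_w\rangle=1 .$$
Let $N$ be the number of nodes so far. Fix a target variable $w^*$ and add $N$ copies of $x_{w^*}$. Each copy has one gadget pair, with $y_{w^*,1}$.

The *form* of a node is the affine set obtained by treating its $z$-value as a free real parameter. For $x_c$ there are three parameters, subject to the clause equation. Each form is defined by at most three equations $\langle\cdot,\alpha\rangle=\text{const}$ with $\alpha\in\{-1,0,1\}^4$.

For each $\alpha\in\{-1,0,1\}^4$, add $2N$ *anchor* users and $2N$ anchor items with vector $\alpha$. Log all pairs of anchors. A non-anchor node with $h\le2N$ gadget pairs is also logged against $h$ anchors with vector $\alpha$, for each equation $\langle\cdot,\alpha\rangle=\text{const}$ of its form.

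Now $n,d\le164N$, and the log can be written down without knowing $z$.

**Uniqueness.** The anchor block contains $I_4/4$. So any completion of rank at most four has a factorization in which the anchors have their prescribed vectors. Every other node then lies in its form.

The zero gadget pairs force all parameters associated with $w$ to equal one number $z_w$. The remaining gadget pair gives $z_w^2=1$, and the forms of the $x_c$ enforce the clauses. Hence the completion is $M$.

**Informativeness.** Let $\zeta\ne0$ be the difference between the vector of a node and that of another node on the same side. We claim that $\zeta$ has nonzero inner product with at least a $1/82$ fraction of the first node's logged neighbors.

- For an anchor, use the $2N$ anchors with a vector $\mathbf e_j$ such that $\zeta_j\ne0$.
- For any other node, if $\zeta$ is not parallel to its form, one of its equations detects $\zeta$. This accounts for at least a quarter of its neighbors.
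- For $y_{w,j}$, a parallel $\zeta$ is a multiple of $\mathbf e_4$. All its gadget neighbors detect $\zeta$, and they are at least a quarter of its neighbors.
- Every remaining node has at most 16 neighbors, and one of them detects a parallel $\zeta$. Use $y_{w,1}$ for $x_w$ and its copies, $y_{w,2}$ for $x'_w$, some $y_{w_j,j}$ for $x_c$, and $x'_w$ for $y'_w$.

Nonzero differences between entries of $M$ have size at least $1/4$. So (1) holds with $\kappa_0=4\cdot16\cdot82$.

Finally, replace every node by the same polynomial number of copies, and every logged pair by all pairs of their copies. This preserves (1). It also preserves uniqueness, since the argument above applies to any choice of one copy per node. Every history has density at least $1/(164N)$, which is at least $(n+d)^{-\delta}$ once there are enough copies.

**Decoding.** The entries between the copies of $x_{w^*}$ and the anchor items $\mathbf e_1$ all equal $z_{w^*}/4$. They make up at least a $2/164^2$ fraction of the matrix. If $\varepsilon_0$ is small enough, Markov's inequality shows that the average of $\hat M$ over these entries has sign $z_{w^*}$ with probability at least $2/3$.

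Repeating, taking majorities, and doing so for every $w^*$ recovers the satisfying assignment. ∎

## 6 Related Work

**Debiasing with and without uniform data.** Propensity methods [2, 4] need positive exposure probabilities. Doubly robust methods [3] need either correct propensities or correct imputations. KDRec [5] and AutoDebias [1] use uniform data as supervision. The selection step of Theorem 2 is the finite-class argument of [1]. What we add there is a family that provably contains a good imputation and whose size depends on neither $n$ nor $d$.

Jalan et al. [11] also obtain small target sample sizes by using a source matrix. They assume that its singular subspaces can be recovered from the source data. In our setting the log need not determine those subspaces.

**Matrix completion beyond uniform sampling.** Recovery from a deterministic pattern is known under a spectral gap [6], under an almost everywhere positive graph limit [7], or under the energy condition of [8]. Block-diagonal patterns are a known obstruction [7], and Theorem 3 quantifies the cost of overcoming it. Partial completion [12] allows arbitrary sampling distributions but predicts only part of the matrix.

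The closest model is semi-random completion [9, 10], in which an adversary adds entries to a random sample. That work achieves high accuracy with polynomial dependence on the rank, and it needs no condition on the added entries. However, the random sample must suffice on its own, so it has size $\Omega(n+d)$. In Theorem 1 the random sample can be of sublinear size, and neither dataset need suffice alone.

**Advice and hardness.** High-degree constraint satisfaction can become easy given hints about individual variables [13], and a few verified labels can resolve ambiguity in unreliable data [14]. A uniform rating is a different kind of hint. It gives one inner product between two unknown vectors, and in our regime most sampled users and items occur only once. Hardness of low-rank completion goes back to [17, 18]. Theorem 4 establishes it for constant error on logs that are both locally informative and uniquely completable.

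**Borrowed techniques.** Guessing the factors of a random sample, as in Theorem 2, is the exhaustive sampling idea of Arora, Karger and Karpinski [15]. The outer loop of TraceDebias is an energy-increment argument in the style of Frieze and Kannan [16]. Forming blocks by quantizing singular vectors is standard and appears in [7]. To our knowledge, the use of the trace identity (4) and the halving procedure of Lemma 3 are new.

## 7 Conclusion and Future Work

For bounded preferences of fixed rank and a locally informative log, the uniform data needed for a fixed small error is proportional to the inverse density of the log. This holds without any model of exposure. When the uniform ratings have constant noise variance, a polynomial-time algorithm attains this amount up to logarithmic factors.

Three questions remain open. The first is whether Theorem 1 extends to a single binary rating per pair with an arbitrary mean, a case that Theorem 2 covers only inefficiently. The second is whether an efficient learner can match the dependence on $k$ in Theorem 2. The third is which strengthening of (1) would remove the term exponential in $k$ for efficient learners.
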